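# Jackknife Variational Inference at Every Order: Sharp Bias Bounds and a Variance Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackknife variational inference (JVI) estimates a log-marginal likelihood from $K$ importance weights. Nowozin (2018) showed that JVI of a fixed order $m$ has bias $O(K^{-(m+1)})$ when the weights have moments of all orders. That result does not allow $m$ to grow with $K$, and it leaves the variance open. We give a non-asymptotic bias bound for all $m<K$. If the weights have a finite moment of order $1+s$, where $0<s\le m+1$, the bias is $O(((m+1)K)^{-s})$ uniformly in $m$. Exact asymptotics for Pareto tails show that the exponent is sharp. We then prove that JVI keeps the asymptotic variance of the uncorrected estimator until $m$ reaches a constant fraction of the effective sample size. This threshold is optimal up to a constant, since beyond it the variance can be exponentially large. Consequently, at no cost in asymptotic variance, JVI attains bias $O(K^{-2s})$ under $1+s\ge2$ moments, and $e^{-\Omega(K)}$ under an exponential moment. Finally, we compute JVI of any order to a prescribed accuracy in polynomially many operations.

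## 1 Introduction

The evidence of a latent variable model is the mean of an importance weight,

$$p(x)=\mathbb E[w],\qquad w=\frac{p_\theta(x|z)\,p(z)}{q_\omega(z|x)},\qquad z\sim q_\omega(z|x).$$

The *importance-weighted autoencoder* (IWAE) of Burda et al. (2015) estimates $\log p(x)$ by $\hat{\mathcal L}_K=\log\frac1K\sum_{i=1}^K w_i$. This estimate typically has a bias of order $1/K$, which cannot be removed by averaging independent runs.

Nowozin (2018) applied the generalized jackknife to $\hat{\mathcal L}_K$. His main result, Proposition 3 of that paper, states that the correction of order $m$ has bias $O(K^{-(m+1)})$. The proof cancels terms of an asymptotic expansion, so the implied constant depends on $m$ in an unknown way.

How large should $m$ be? The absolute values of the jackknife coefficients sum to about $(2K)^m/m!$ for small $m$, so term-by-term bounds on the remainder and on the variance quickly become useless. In addition, the number of subsamples to evaluate grows exponentially with $m$.

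We show that $m$ can be taken proportional to the effective sample size, and in general no larger. Table 1 summarizes what this gains.

| | Fixed order $m$ (Nowozin, 2018) | Order proportional to effective sample size (this paper) |
|---|---|---|
| Bias, exponential moment | $O(K^{-(m+1)})$ | $e^{-\Omega(K)}$ |
| Bias, log-normal weights | $O(K^{-(m+1)})$ | $e^{-\Omega(\log^2K)}$ |
| Bias, only $1+s\ge2$ moments | not covered | $O(K^{-2s})$, sharp exponent |
| Variance | left open | asymptotically that of IWAE |
| Operations | $O(K(eK/m)^m)$ | polynomial in $K$, the log-weight range and $\log(1/\varepsilon)$, for accuracy $\varepsilon$ |

Table 1: Guarantees for JVI with $K$ weights.

## 2 The Jackknife Variational Inference (JVI) Estimator

Let $w_1,\dots,w_K$ be independent draws from a distribution $P$ on $(0,\infty)$ with finite mean $\mu$. Write $\mathcal L_n=\mathbb E[\hat{\mathcal L}_n]$.

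**Definition 1** (JVI; Nowozin, 2018). *Let $\bar{\mathcal L}_n$ be the average of the IWAE estimates over all subsamples of size $n$. For $0\le m<K$, set*

$$\hat{\mathcal L}^{J,m}_K=\sum_{j=0}^m\kappa_j\,\bar{\mathcal L}_{K-j},\qquad \kappa_j=(-1)^j\frac{(K-j)^m}{(m-j)!\,j!}.$$

The coefficients are due to Schucany et al. (1971) and Sharot (1976). We write $\mathbb B[\cdot]$ for the bias relative to $\log\mu$, and $\mathbb V[\cdot]$ for the variance.

Throughout we assume that the gap of the ordinary evidence lower bound is finite:

$$\Delta:=\log\mu-\mathbb E[\log w]<\infty.$$

Some condition on the lower tail is needed for the bias to be defined. We also set

$$M_a=\mathbb E[(w/\mu)^a],\qquad \sigma^2=M_2-1,\qquad N=\sum_{j=0}^m(K-j)=(m+1)\Big(K-\frac m2\Big).$$

The ratio $K/M_2$ is the usual *effective sample size*. The letters $C$ and $c$ denote positive absolute constants whose values may change from one occurrence to the next.

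## 3 Analysis of the Bias

Our bound depends on $P$ through $\Delta$ and two further parameters.

- A number $\delta\in(0,1/100]$ is *admissible* if $\mathbb E[(w/\mu)\min(1,\delta w/\mu)]\le1/100$. By dominated convergence, every $P$ has an admissible $\delta$. If $M_2<\infty$, then $\delta=1/(100M_2)$ is admissible.
- If $M_{1+s}<\infty$, let $\Lambda_s$ be the least $\Lambda\ge1$ such that $M_{1+j}\le\Gamma(j+2)\Lambda^j$ for $j=s$ and for all integers $1\le j<s$.

The following is our main result.

**Proposition 1** (Bias at every order). *Let $0\le m<K$ and $0<s\le m+1$. If $M_{1+s}<\infty$ and $\delta$ is admissible, then*

$$\big|\mathbb B[\hat{\mathcal L}^{J,m}_K]\big|\le\frac Cs\left(\frac{C(1+s)^2\Lambda_s}{N}\right)^{s}+C(1+\Delta)e^{-c\delta K}.\tag{1}$$

*Proof.* See Appendix A. □

For fixed $m$, the choice $s=m+1$ recovers Nowozin's rate from only $m+2$ moments. More generally, the bias is governed by $N$ rather than $K$. Raising the order therefore keeps helping after every available term of the moment expansion has been cancelled. Because the constants are absolute, $s$ may also grow with $K$.

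**Corollary 1** (Light tails). *Suppose that $M_k\le k!\,\Lambda^{k-1}$ for some $\Lambda\ge1$ and all integers $k\ge2$. Such a $\Lambda$ exists exactly when $w$ has a finite exponential moment. Then for all $m<K$,*

$$\big|\mathbb B[\hat{\mathcal L}^{J,m}_K]\big|\le\left(\frac{C\Lambda(m+1)}K\right)^{m+1}+C(1+\Delta)e^{-cK/\Lambda}.$$

*Moreover, for each fixed $\alpha>0$, the bias is $e^{-\Omega(K)}$ uniformly over $\alpha K\le m<K$.*

*Proof.* The value $\delta=1/(200\Lambda)$ is admissible. For integers $1\le s\le m+1$ we have $\Lambda_s\le\Lambda$ and $(1+s)^2/N\le8s/K$. Take $s=m+1$ for the first claim. For the second, take $s=\lfloor K\min(\alpha,c/\Lambda)\rfloor$ with $c$ small. □

For polynomial tails we can determine the bias exactly to first order.

**Proposition 2** (Bias for Pareto tails). *Suppose that $\Pr(w/\mu>y)\sim Ay^{-1-s}$ as $y\to\infty$, where $A>0$ and $s>0$ is not an integer. As $K\to\infty$, uniformly over all orders $m$ with $s<m+1\le K$,*

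$$\mathbb B[\hat{\mathcal L}^{J,m}_K]=-(1+o(1))\,A\,\frac{\Gamma(s)\,\Gamma(m+1-s)}{m!}\Big(K-\frac m2\Big)^{-s}.\tag{2}$$

*In particular, the bias is asymptotic to $-A\Gamma(s)N^{-s}$ whenever $m\to\infty$.*

*Proof.* See Appendix A. □

These weights have every moment of order below $1+s$, so the exponent in (1) cannot be improved. All fixed orders $m>s-1$ stall at a bias of size $\Theta(K^{-s})$. An order proportional to $K$ gives $\Theta(K^{-2s})$.

The exponential rate in Corollary 1 cannot be replaced by a faster one, whatever the estimator. This is a standard consequence of polynomial approximation theory.

**Proposition 3** (No superexponential bias). *For every sequence of integrable estimators $\hat T_K$ based on $K$ weights, there is a distribution on $\{1,3\}$ for which $\limsup_K|\mathbb B[\hat T_K]|^{1/K}>0$.*

*Proof.* See Appendix A. □

Section 5.3 of Nowozin (2018) states a bias of $O(K^{-K})$ for an estimator with the same expectation as $\hat{\mathcal L}^{J,K-1}_K$. Proposition 3 shows that this extrapolation of the fixed-order result is not valid. Corollary 1 and Proposition 2 give rates that do hold for that estimator.

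## 4 Analysis of the Variance

A high order is useful only if the variance stays under control. A finite second moment suffices for this.

**Proposition 4** (Variance below the threshold). *There is an absolute constant $c_*>0$ with the following property. Let $M_2<\infty$ and $m+1\le c_*K/M_2$. Then*

$$\mathbb V[\hat{\mathcal L}^{J,m}_K]\le\frac{C\sigma^2}K+C(1+\Delta)^2e^{-cK/M_2}.\tag{3}$$

*For fixed $P$ and $K\to\infty$, uniformly over these $m$,*

$$\mathbb E\Big[\Big(\hat{\mathcal L}^{J,m}_K-\log\mu-\frac1K\sum_{i=1}^K\Big(\frac{w_i}\mu-1\Big)\Big)^2\Big]=o(K^{-1}).\tag{4}$$

*If also $M_4<\infty$ and $m\ge1$, then, again uniformly in $m$,*

$$\mathbb V[\hat{\mathcal L}^{J,m}_K]=\frac{\sigma^2}K+\frac{\sigma^4}{2K^2}+o(K^{-2}).\tag{5}$$

*Proof.* See Appendix B. □

By (4), JVI is asymptotically normal, and its variance and mean squared error both equal $\sigma^2/K+o(1/K)$.

Nowozin observed empirically that the variance increases with the order, and reported having no proof of this. Equation (5) shows that it is not a general law. Take a nondegenerate symmetric distribution on a compact subset of $(0,\infty)$. Proposition 2 of his paper gives $\mathbb V[\hat{\mathcal L}_K]=\sigma^2/K+5\sigma^4/(2K^2)+o(K^{-2})$. For large $K$, every positive order in our range therefore has *smaller* variance than order zero.

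The range of orders in Proposition 4 is optimal up to a constant factor.

**Proposition 5** (Variance above the threshold). *For every $V\ge600$ there is a two-point distribution on $(0,\infty)$ with $V/2\le M_2\le V$ such that, for all sufficiently large $K$,*

$$\mathbb V[\hat{\mathcal L}^{J,m}_K]\ge e^{K/V}\qquad\text{for all }\ 300K/V\le m<K.$$

*Proof.* See Appendix B. □

We now combine the bias and variance results.

**Corollary 2** (Bias reduction at unchanged variance). *Let $M_2<\infty$, fix $0<\alpha<c_*/M_2$, and take $m=\lfloor\alpha K\rfloor$. The variance of JVI is $\sigma^2/K+o(1/K)$, and its absolute bias is*

1. *$O(K^{-2s})$ if $M_{1+s}<\infty$;*
2. *at most $\exp(-(2+o(1))\log^2K/v)$ if $\log w$ is normal with variance $v>0$;*
3. *$e^{-\Omega(K)}$ if $w$ has a finite exponential moment.*

*Proof.* Here $N\asymp K^2$. Apply Propositions 1 and 4 and Corollary 1. In the log-normal case $\Lambda_s\le e^{v(1+s)/2}$, and we take $s=(\log N)/v$. □

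The choice $m=\lfloor K/\log K\rfloor$ requires no knowledge of $P$. It satisfies (4) for every $P$ with finite variance, and its bias is $O((\log K/K^2)^s)$ for every $s$ with $M_{1+s}<\infty$.

## 5 Efficient Computation

Enumerating subsamples is infeasible at these orders. We replace the enumeration by a one-dimensional integral, whose integrand is read off from a truncated product of linear polynomials.

**Algorithm 1** (JVI to accuracy $\varepsilon\in(0,1)$)

1. Set $S=\sum_iw_i$, $\ W=\log(S/\min_iw_i)$ and $L=\lceil m\log(2K)+\log(3/\varepsilon)\rceil$.
2. For $k=0,\dots,m$, compute
$$b_k=\binom Kk^{-1}\sum_{j=0}^m\kappa_j\binom jk.\tag{6}$$
3. For each $v\in L^{-1}\mathbb Z$ with $-L\le v\le W+L$:
   - put $t=e^v/S$;
   - compute the coefficients $\pi_0,\dots,\pi_m$ of $y^0,\dots,y^m$ in $\prod_{i=1}^K\big(e^{-tw_i}+(1-e^{-tw_i})y\big)$;
   - set $f(v)=\exp(-e^v)-\sum_kb_k\pi_k$.
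4. Return $\log S-\sum_j\kappa_j\log(K-j)+L^{-1}\sum_vf(v)$.

**Proposition 6** (Complexity of Algorithm 1). *For every $m<K$, the output is within $\varepsilon$ of $\hat{\mathcal L}^{J,m}_K$. The algorithm uses $O(K(m+1)L(L+W))$ real arithmetic operations, exponentials and logarithms.*

*Proof.* See Appendix C. □

## 6 Related Work

The closest work is Nowozin (2018), whose estimator we use unchanged. The leading term of the IWAE bias was also derived by Rainforth et al. (2018), and under weaker moment conditions by Domke & Sheldon (2018). Burroni et al. (2023) study U-statistic versions of IWAE and use them within the jackknife.

Jiao, Han & Weissman (2018) analyze jackknives of fixed order for general functions of a binomial parameter. They express the bias as a divided difference, which is also our starting point. They show that the delete-one jackknife can have diverging bias and variance for bounded functions, so its stability must come from properties of the function being estimated. Chang & Kuchibhotla (2026) debias smooth functionals in Banach spaces with a different estimator, based on higher-order expansions. We know of no earlier bias or variance bound for JVI of growing order.

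Exactly unbiased estimators exist if the number of weights may be random and unbounded. Examples are SUMO (Luo et al., 2020) and the multilevel estimators of Ishikawa & Goda (2021) and Shi & Cornish (2021). The guarantee of Ishikawa & Goda assumes moments of order above two for both $w$ and $\log w$. Chopin, Crucinio & Singh (2024) randomly truncate a Taylor series. They prove a variance bound of $O(\log K/K)$ at expected sample size $K$, given an expansion point above $\mu M_2/2$. Our results concern a fixed budget of $K$ weights. They need no information on the scale of $\mu$, and they attain the variance $\sigma^2/K$ asymptotically.

Several of our tools are classical. Laplace transforms are a standard way to study functions of sample means; see, for example, Lamkin & Tkocz (2020). Polynomial extrapolation in $1/n$ is known as Salzer summation, and Sidi (2003) treats the convergence of such methods at growing order. Writing a high-order difference as a contour integral is the Nörlund–Rice method (Flajolet & Sedgewick, 1995). The variance proof uses the decomposition of Hoeffding (1948).

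## 7 Conclusion

The bias of JVI is governed by the sum of the subsample sizes it uses. Its variance remains asymptotically that of IWAE up to an order proportional to the effective sample size. At such orders the bias exponent doubles for Pareto tails, and the bias becomes exponentially small for light tails.

We have not optimized the constants or run experiments. For heavy tails, our rates are sharp for JVI, but we do not claim that they are optimal among all estimators. We have also not analyzed JVI as a training objective.

## Appendix A: Proofs for the Bias Analysis

The coefficients $\kappa_j$ sum to one, so rescaling the weights shifts JVI and $\log\mu$ by the same amount. Except in the two-point examples and in Appendix C, we assume $\mu=1$.

### The jackknife operator

For a function $g$ of the sample size, put $Jg=\sum_j\kappa_jg(K-j)$. This is $1/m!$ times the $m$-th backward difference of $n^mg(n)$ at $K$.

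Let $\nu=K-U_1-\dots-U_m$, where the $U_i$ are independent and uniform on $[0,1]$. For $g$ smooth on $(0,\infty)$, repeated use of the fundamental theorem of calculus gives

$$Jg=\mathbb E[J_\nu g],\qquad J_\nu g:=\frac1{m!}\frac{d^m}{dz^m}\big(z^mg(z)\big)\Big|_{z=\nu}.\tag{7}$$

In particular,

$$J_\nu[z^{-s}]=\frac{(1-s)(2-s)\cdots(m-s)}{m!}\,\nu^{-s}.\tag{8}$$

Thus both $J_\nu$ and $J$ map a polynomial in $1/z$ of degree at most $m$ to its constant term.

**Lemma 1.** *For $\lambda,u>0$ and $0\le s\le K$,*

$$\mathbb Ee^{-\lambda\nu}\le(1+\lambda/2)^{-K-1},\qquad \mathbb E\nu^{-s}\le(2e/K)^s,\qquad \big|J[e^{-nu}]\big|\le e^{5-u}e^{-K\min(u,1)/5}.$$

*Proof.* We have $\mathbb Ee^{-\lambda\nu}=e^{-\lambda(K-m)}((1-e^{-\lambda})/\lambda)^m$. The first bound follows from $e^{-\lambda}\le(1+\lambda/2)^{-2}$, from $(1-e^{-\lambda})/\lambda\le(1+\lambda/2)^{-1}$, and from $2K-m\ge K+1$.

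Integrating the first bound against $\lambda^{K-1}/\Gamma(K)$ gives $\mathbb E\nu^{-K}\le2^K/K!\le(2e/K)^K$. Jensen's inequality then gives the second bound.

By Rodrigues' formula, $J_\nu[e^{-zu}]=e^{-\nu u}L_m(\nu u)$, where $L_m$ is the Laguerre polynomial. It satisfies $|L_m(y)|\le e^{y/2}$ for $y\ge0$ (Szegő, 1975, (7.21.3)). Hence $|J[e^{-nu}]|\le(1+u/4)^{-K}$, which proves the third bound for $u\le5$. For $u\ge5$, use $|\kappa_j|\le\binom mj4^{-m}e^{4(K-j)}$ to get

$$|J[e^{-nu}]|\le e^{5-u}\,2^{-m}e^{-(K-m)}\le e^{5-u}\,2^{-K}.\qquad□$$

### A contour estimate

The next lemma underlies both the bias and the variance bounds. Fix $0<\delta\le1/100$ and define the triangle

$$\mathcal T=\{u\in\mathbb C:\ 0<\operatorname{Re}u\le\delta,\ |\operatorname{Im}u|\le\operatorname{Re}u\}.$$

Let $F$ be analytic on a neighborhood of $\mathcal T$, with values in a complex Banach space. Let $Q$ be a finite sum of positive powers of $u$ with coefficients in that space. For an integer $r\ge0$ and $\operatorname{Re}z>0$, put

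$$g(z)=\binom zr\left(\int_0^\delta e^{-zu}F(u)\frac{du}u-\int_0^\infty e^{-zu}Q(u)\frac{du}u\right).$$

**Lemma 2.** *Assume either that $r=0$ and $\delta K\ge1$, or that $1\le r\le m+1\le\delta K/20$.*

*(a) Suppose that $\|F(u)\mathbf 1_{\mathcal T}(u)-Q(u)\|\le\sum_iA_i|u|^{r+s_i}$ whenever $|\arg u|\le\pi/4$. Here the sum is finite, $0\le s_i\le m+1$ and $r+s_i>0$. Let $B$ bound $\|F\|$ on the vertical side of $\mathcal T$. Then*

$$\|Jg\|\le\sum_iA_i\,C^{1+r+s_i}\frac{\Gamma(r+s_i)}{r!}\Big(\frac{1+s_i}N\Big)^{s_i}+CB\Big(\frac{16}\delta\Big)^re^{-c\delta K}.$$

*(b) Fix $F,Q,\delta,r$ and $s\ge0$ with $r+s>0$. Suppose that the exponents in $Q$ are at most $r+s$, and that $F(u)=Q(u)+o(|u|^{r+s})$ as $u\to0$ in $\mathcal T$. Then $\|Jg\|=o(N^{-s})$ as $K\to\infty$, uniformly over the permitted orders with $m+1>s$.*

*Proof.* (a) Fix $\nu$ and let $R(z)=(z/(z-\nu))^{m+1}$. By Cauchy's formula,

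$$J_\nu g=\frac1{2\pi i}\oint g(z)R(z)\frac{dz}z.$$

Take a contour in the right half-plane that crosses the real axis at $z_0=\nu/3$ and $z_1=2(m+1)\nu$. We bound the contribution of its upper half, from $z_1$ to $z_0$. The lower half is treated by reflecting all paths.

For $z$ in the first quadrant, moving the path of integration in $u$ gives $g=\binom zr(g_1+g_2)$, where

$$g_1(z)=\int_{\arg u=-\pi/4}e^{-zu}(F\mathbf 1_{\mathcal T}-Q)(u)\frac{du}u,\qquad g_2(z)=\int_{\delta-i\delta}^{\delta}e^{-zu}F(u)\frac{du}u.$$

We deform the path in $z$ separately for the two terms. All our paths satisfy $|z|\ge\nu/3$. Since $r\le\nu$, this gives $|\binom zr|\le(4|z|)^r/r!$.

*The term $g_1$.* This function is analytic for $-\pi/4<\arg z<3\pi/4$. For $0\le\arg z\le2\pi/3$ we have $\operatorname{Re}(zu)\ge|zu|/4$ on the ray of integration, so

$$\Big\|\binom zrg_1(z)\Big\|\le\sum_iA_i\,4^{2r+s_i}\frac{\Gamma(r+s_i)}{r!}|z|^{-s_i}.$$

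Follow the circle $|z|=z_1$ to the angle $2\pi/3$, then the ray inward, then the circle $|z|=z_0$ back to the real axis. On these three pieces:

- On the outer arc, $|R|\le(1-\frac1{2(m+1)})^{-(m+1)}\le2$.
- On the ray, $|z-\nu|\ge|z|+\nu/2$. Since $\log(1+y)\ge y/2$ for $0\le y\le3/2$, we get $|R|\le e^{-(m+1)\nu/(4|z|)}$.
- On the inner arc, $|R|\le2^{-(m+1)}$.

Hence $|R|\le3e^{-y}$ on the whole path, where $y=(m+1)\nu/(5|z|)\ge1/10$. Use $\sup_yy^se^{-y}\le(1+s)^s$ on the arcs, and $\int_{1/10}^\infty y^{s-1}e^{-y}dy\le10\,\Gamma(s+1)$ on the ray. This gives

$$\int|R(z)|\,|z|^{-s}\frac{|dz|}{|z|}\le C\Big(\frac{5(1+s)}{(m+1)\nu}\Big)^s.$$

Averaging over $\nu$ with Lemma 1 produces the first term of the claim.

*The term $g_2$.* This function is entire. For $z=x+iy$ with $y\ge0$,

$$\|g_2(z)\|\le Be^{-\delta x}\min\big(1,1/(\delta y)\big).$$

If $r=0$, go up the line $x=z_1$, where $|R|\le2$, and come down the line $x=z_0$, where $|R|\le1$. The connecting segment at infinite height contributes nothing. Splitting each integral at $y=x$ bounds the total by $CB(1+1/(\delta\nu))e^{-\delta\nu/3}$. By Lemma 1, the Cauchy–Schwarz inequality and $\delta K\ge1$, its mean is at most $CBe^{-c\delta K}$.

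If $r\ge1$, follow the real axis from $z_1$ to $5\nu/3$, and then the upper semicircle $|z-\nu|=2\nu/3$. On this path $|R|\le(5/2)^{m+1}$, $\ x\ge\nu/3\ge K/6$ and $|z|\le2x$. Therefore

$$\Big|\binom zr\Big|e^{-\delta x}\le\frac{(8x)^r}{r!}e^{-\delta x}\le\Big(\frac{16}\delta\Big)^re^{-\delta K/12}.$$

Also $\int|dz/z|\le C(m+1)$. The contribution is at most $CB(16/\delta)^r3^{m+1}e^{-\delta K/12}$, which suffices because $m+1\le\delta K/20$.

(b) Let $s'=\lfloor s\rfloor+1\le m+1$. For each $\varepsilon>0$ there is a $C_\varepsilon$ such that

$$\|F\mathbf 1_{\mathcal T}-Q\|\le\varepsilon|u|^{r+s}+C_\varepsilon|u|^{r+s'}\qquad(|\arg u|\le\pi/4).$$

Apply (a), use $K\le N\le K^2$, and let first $K\to\infty$ and then $\varepsilon\to0$. □

### The IWAE gap as a Laplace transform

Let $\phi(t)=\mathbb Ee^{-tw}$ and $\psi=-\log\phi$. The function $\psi$ is an increasing concave bijection of $(0,\infty)$ with $\psi'(0+)=1$. Let $\tau$ be its inverse and define

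$$H(u)=\frac{u\tau'(u)}{\tau(u)}-1=u\frac d{du}\log\frac{\tau(u)}u.$$

Concavity of $\psi$ gives $H\ge0$ on $(0,\infty)$.

**Lemma 3.** *For all integers $n\ge1$,*

$$-\mathcal L_n=\int_0^\infty e^{-nu}H(u)\frac{du}u.\tag{9}$$

*If $\delta$ is admissible, then $\tau$ extends analytically to $\mathcal S=\{0<|u|<1.7\delta,\ |\arg u|<\pi/3\}$. On this sector $|\tau(u)-u|\le|u|/10$ and $|H(u)|\le1$. As $u\to0$ in $\mathcal S$, we have $\tau(u)/u\to1$ and $H(u)\to0$.*

*Proof.* Let $E$ be an independent standard exponential variable. Both $E/(w_1+\dots+w_n)$ and $\tau(E/n)$ have survival function $\phi(t)^n$. Taking expected logarithms, and writing $\ell(u)=\log(\tau(u)/u)$, gives $-\mathcal L_n=\mathbb E[\ell(E/n)]$. Since $\ell(0+)=0$ and $\ell'\ge0$, Tonelli's theorem gives (9).

On the half-disc $\{|t|\le2\delta,\ \operatorname{Re}t\ge0\}$ we have

$$|\phi(t)-1|\le|t|\le\tfrac1{50},\qquad|\phi'(t)+1|\le\mathbb E[w\min(2,2\delta w)]\le\tfrac1{50}.\tag{10}$$

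Hence $|\psi'-1|\le1/20$ there. For $u\in\mathcal S$, the disc $|t-u|\le|u|/10$ lies inside the half-disc, and $t\mapsto u+t-\psi(t)$ is a contraction of this disc into itself. Its iterates from $t=u$ are analytic in $u$ and converge uniformly to a solution of $\psi(t)=u$.

This defines the extension. The bounds $|\tau'-1|\le1/19$ and $|u/\tau-1|\le1/9$ give $|H|\le1$. The two limits follow from $\psi'(t)\to1$ as $t\to0$. □

By Lemma 1 and the case $n=1$ of (9), for $0\le a\le1$,

$$\left|J\Big[\int_a^\infty e^{-nu}H(u)\frac{du}u\Big]\right|\le e^5\Delta\,e^{-aK/5}.\tag{11}$$

**Lemma 4.** *Let $M_{1+s}<\infty$, $\Lambda=\Lambda_s$ and $\eta=1/(1000\Lambda)$. Let $\delta$ be admissible, with $\delta\ge\eta$ if $s\ge1$. Then there is a polynomial $Q(u)=\sum_{1\le j<s}h_ju^j$ such that*

$$|H(u)\mathbf 1_{\mathcal T}(u)-Q(u)|\le C(C\Lambda|u|)^s\qquad(|\arg u|\le\pi/4).$$

*Proof.* Put $d=\lceil s\rceil$ and $\rho_d(z)=e^{-z}-\sum_{k\le d}(-z)^k/k!$. For $\operatorname{Re}z\ge0$,

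$$|\rho_d(z)|\le\min\Big(\frac{|z|^{d+1}}{(d+1)!},\frac{2|z|^d}{d!}\Big)\le\frac{2|z|^{1+s}}{d!}.$$

Thus the polynomial $\phi_0(t)=\sum_{k\le d}M_k(-t)^k/k!$ satisfies $|\phi(t)-\phi_0(t)|\le2(d+1)\Lambda^s|t|^{1+s}$ for $\operatorname{Re}t\ge0$.

We have $M_k/k!\le\Lambda^{k-1}$ for $1\le k\le d$. Therefore $|\phi_0-1|\le1/50$ and $|\phi_0'+1|\le1/50$ on the full disc $|t|\le2\eta$. By the contraction argument of Lemma 3, $\psi_0=-\log\phi_0$ has an analytic inverse $\tau_0$ on $|u|<1.7\eta$, with $|\tau_0(u)-u|\le|u|/10$. The function $H_0=u\tau_0'/\tau_0-1$ is analytic on this disc, is bounded by one, and vanishes at zero. Its Taylor coefficients $h_j$ satisfy $|h_j|\le\eta^{-j}$. We use them to define $Q$.

Let $u\in\mathcal S$ with $|u|<1.7\eta$, and put $t=\tau(u)$, $t_0=\tau_0(u)$. Then

$$\psi_0(t)-\psi_0(t_0)=\psi_0(t)-\psi(t)=\log\frac{\phi(t)}{\phi_0(t)}.\tag{12}$$

It follows that $\frac{19}{20}|t-t_0|\le2|\phi(t)-\phi_0(t)|$, and so $|\log(\tau/\tau_0)|\le C(C\Lambda|u|)^s$. Now $H-H_0=u\frac d{du}\log(\tau/\tau_0)$. Cauchy's estimate on the disc of radius $|u|/10$ about $u$ gives

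$$|H(u)-H_0(u)|\le C(C\Lambda|u|)^s\qquad(u\in\mathcal T,\ |u|\le\eta).$$

There are three cases.

- If $|u|\le\eta/2$ and $u\in\mathcal T$, add the bound $|H_0-Q|\le2(|u|/\eta)^s$.
- If $|u|\le\eta/2$ and $u\notin\mathcal T$, then $\delta<\eta$. So $s<1$ and $Q=0$, and there is nothing to prove.
- If $|u|\ge\eta/2$, then $|H\mathbf 1_{\mathcal T}|+|Q|\le\sum_{0\le j<s}(|u|/\eta)^j\le2(2|u|/\eta)^s$. □

### Bias at every order

*Proof.* (Of Proposition 1) The bias equals $J[\mathcal L_n]$. If $\delta K<1$, then (11) with $a=0$ proves the claim. Assume therefore that $\delta K\ge1$.

If $s\ge1$, then $M_2\le2\Lambda_s$, so $\eta$ is admissible. We may then replace $\delta$ by $\max(\delta,\eta)$, which only strengthens (1).

Take $Q$ from Lemma 4. The integral $\int_0^\infty e^{-nu}Q(u)\,du/u$ is a combination of powers $n^{-j}$ with $1\le j\le m$, so $J$ annihilates it. Split (9) at $\delta$. Apply Lemma 2(a) to the first part, with $r=0$, $F=H$ and $B=1$, and apply (11) to the second. We obtain

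$$|J[\mathcal L_n]|\le C\,\Gamma(s)\Big(\frac{C(1+s)\Lambda_s}N\Big)^s+C(1+\Delta)e^{-c\delta K}.$$

Finally, $\Gamma(s)\le(1+s)^s/s$. □

### Pareto tails

*Proof.* (Of Proposition 2) Let $d=\lceil s\rceil$. The moments up to order $d$ are finite, so we can construct $\phi_0,\tau_0,H_0$ and $Q$ as in Lemma 4, using any exponent in $(d-1,s)$. Since $\rho_d'=-\rho_{d-1}$,

$$\phi(t)-\phi_0(t)=-t\int_0^\infty\rho_{d-1}(ty)\Pr(w>y)\,dy.$$

The function $y^{1+s}\Pr(w>y)$ is bounded and tends to $A$. Also $|\rho_{d-1}(z)|\le2\min(|z|^d,|z|^{d-1})$ for $\operatorname{Re}z\ge0$. The Cauchy–Saalschütz formula gives $\int_0^\infty\rho_{d-1}(ty)y^{-1-s}dy=\Gamma(-s)t^s$ for $\operatorname{Re}t>0$. After rescaling $y$ by $|t|$, dominated convergence yields

$$\phi(t)-\phi_0(t)=-A\Gamma(-s)t^{1+s}+o(|t|^{1+s}),$$

uniformly in $\arg t$. By (12), $\log(\tau/\tau_0)=-A\Gamma(-s)u^s+o(|u|^s)$ in $\mathcal S$. Cauchy's estimate and $H_0-Q=O(|u|^d)$ then give

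$$H(u)=Q(u)+A\Gamma(1-s)u^s+o(|u|^s)\qquad(u\to0\text{ in }\mathcal T).$$

Lemma 2(b), together with (8) and (11), shows that

$$-J[\mathcal L_n]=A\Gamma(1-s)\Gamma(s)J[n^{-s}]+o(N^{-s})=A\frac{\Gamma(s)\Gamma(m+1-s)}{m!}\,\mathbb E\nu^{-s}+o(N^{-s}).$$

The variable $\nu$ has mean $K-m/2\ge K/2$ and variance $m/12$. By Lemma 1, $\mathbb E(K/\nu)^{2s}$ is bounded for $K\ge2s$. Hence $\mathbb E\nu^{-s}\sim(K-m/2)^{-s}$ uniformly in $m$. Since $\Gamma(m+1-s)/m!\asymp(m+1)^{-s}$, the error term is negligible and (2) follows. □

### No superexponential bias

*Proof.* (Of Proposition 3) Index the distributions on $\{1,3\}$ by their mean $y$. Then $p_K(y)=\mathbb E[\hat T_K]$ is a polynomial of degree at most $K$. Suppose that $|p_K(y)-\log y|^{1/K}\to0$ for all $y\in[1,3]$. By Egorov's theorem, the convergence is uniform on a set $E$ of measure at least one.

The Remez inequality gives $\sup_{[1,3]}|p|\le8^d\sup_E|p|$ for every polynomial $p$ of degree at most $d$. Apply it to $p_{K+1}-p_K$ and sum the resulting tail. This shows that $\sup_{[1,3]}|p_K-\log|^{1/K}\to0$.

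However, the Fourier coefficient of $\cos((K+1)\theta)$ in $\log(2+\cos\theta)-p_K(2+\cos\theta)$ has absolute value $2(2-\sqrt3)^{K+1}/(K+1)$. This is a contradiction. □

## Appendix B: Proofs for the Variance Analysis

### An integral representation of JVI

For $t>0$ let

$$Z_t=J\Big[\binom Kn^{-1}\sum_{|A|=n}\prod_{i\in A}e^{-tw_i}\Big],$$

where $A$ ranges over subsets of $\{1,\dots,K\}$. Frullani's formula $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ gives

$$\hat{\mathcal L}^{J,m}_K-\mathbb E\hat{\mathcal L}^{J,m}_K=-\int_0^\infty(Z_t-\mathbb EZ_t)\frac{dt}t.\tag{13}$$

Fubini's theorem applies because the Frullani integrand has constant sign in $t$, and the logarithm of each subset sum is integrable.

**Lemma 5.** *Given the weights, let $I_1,\dots,I_K$ be independent Bernoulli variables with means $1-e^{-tw_i}$, and let $Y=\sum_iI_i$. Define $b_k$ by (6) for $0\le k\le K$. Then*

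$$Z_t=\mathbb E[b_Y\mid w_1,\dots,w_K],\qquad|b_k|\le\binom mk.$$

*In particular, $b_k=0$ for $k>m$.*

*Proof.* The product $\prod_{i\in A}e^{-tw_i}$ is the conditional probability that $I_i=0$ for all $i\in A$. A uniform subset of size $K-j$ avoids $k$ given indices with probability $\binom jk/\binom Kk$. This proves the identity.

For $k>m$, every term of (6) vanishes. For $k\le m$, the mean value theorem for differences gives

$$\sum_j\kappa_j\binom jk=\frac{(-1)^k}{m!}\binom mk\sum_{i=0}^{m-k}(-1)^i\binom{m-k}i(K-k-i)^m=(-1)^k\binom mk\frac{\theta^k}{k!}$$

for some $\theta\in[K-m,K-k]$. Finally, $\theta^k/k!\le\binom Kk$. □

### Variance below the threshold

*Proof.* (Of Proposition 4) Take $\delta=1/(100M_2)$ and $t_*=\tau(\delta)\le1.1\delta$. We require $c_*\le1/2000$, so that $m+1\le\delta K/20$, and we decrease $c_*$ further below. All norms are $L^2$ norms.

Put $\xi_t(w)=e^{-tw}/\phi(t)-1$, which has mean zero. Let $\mathbb U_r(\gamma)$ denote the average of a symmetric kernel $\gamma$ over all $r$-element subsets of the sample. Expanding $\prod_{i\in A}\phi(t)(1+\xi_t(w_i))$ gives the Hoeffding decomposition

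$$Z_t=\sum_{r=0}^KZ_t^{(r)},\qquad Z_t^{(r)}=J\Big[\binom nr\phi(t)^n\Big]\,\mathbb U_r(\xi_t^{\otimes r}).$$

The substitution $t=\tau(u)$ gives $\phi(t)=e^{-u}$ and $dt/t=(1+H(u))\,du/u$. So (13) becomes

$$\hat{\mathcal L}^{J,m}_K-\mathbb E\hat{\mathcal L}^{J,m}_K=\sum_{r=1}^{m+1}\mathbb U_r(\gamma_r)-R_1-R_2,\tag{14}$$

where

$$\gamma_r=J\Big[\binom nr\int_0^\delta e^{-nu}F_r(u)\frac{du}u\Big],\qquad F_r(u)=-(1+H(u))\,\xi_{\tau(u)}^{\otimes r},$$

$$R_1=\int_0^{t_*}\sum_{r\ge m+2}Z_t^{(r)}\frac{dt}t,\qquad R_2=\int_{t_*}^\infty(Z_t-\mathbb EZ_t)\frac{dt}t.$$

Each $\gamma_r$ has mean zero in each argument. Hence $\|\mathbb U_r(\gamma_r)\|^2=\|\gamma_r\|^2/\binom Kr$, and these terms are orthogonal to each other and to $R_1$.

*Step 1: components of order at most $m+1$.* For $\operatorname{Re}t>0$, the map $w\mapsto e^{-tw}$ is $|t|$-Lipschitz. Thus $\|\xi_t\|\le\sigma|t|/|\phi(t)|$ on the half-disc in (10). By Lemma 3, $F_r$ is analytic on $\mathcal S$ with values in $L^2(P^{\otimes r})$, and $\|F_r(u)\|\le2(2\sigma|u|)^r$.

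Lemma 2(a), with $Q=0$ and the single exponent $s_1=0$, gives $\|\gamma_r\|\le(C\sigma)^r$. Since $\binom Kr\ge(K/r)^r$, for $r_0\in\{1,2,3\}$ we get

$$\sum_{r=r_0}^{m+1}\|\mathbb U_r(\gamma_r)\|^2\le\sum_{r=r_0}^{m+1}\Big(\frac{C\sigma^2r}K\Big)^r\le C\Big(\frac{\sigma^2}K\Big)^{r_0}.\tag{15}$$

For the last inequality we take $c_*$ so small that each ratio in the middle sum is at most $1/2$.

*Step 2: components of higher order.* Unconditionally, the $I_i$ of Lemma 5 are independent Bernoulli variables with mean $\beta=1-\phi(t)$. We have

$$\Pr(Y\le m)\le2^m\,\mathbb E2^{-Y}\le2^me^{-K\beta/2},\qquad\|b_Y\|\le2^m\Pr(Y\le m)^{1/2}\le3^me^{-K\beta/4}.\tag{16}$$

Expand $b_Y$ in the orthonormal basis $\prod_{i\in A}(I_i-\beta)/\sqrt{\beta(1-\beta)}$. Conditioning on the weights maps these basis functions to mutually orthogonal functions. The image of the function indexed by $A$ has Hoeffding order $|A|$ and norm $\varrho^{|A|}$, where

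$$\varrho^2=\frac{\mathbb V[e^{-tw}]}{\beta(1-\beta)}.$$

For $t\le t_*$, (10) gives $\beta\ge0.98t$ and $1-\beta\ge0.98$. So $\varrho^2\le2\sigma^2t\le1$. With $a=(m+2)/2$, Minkowski's inequality gives

$$\|R_1\|\le3^m\int_0^\infty(2\sigma^2t)^ae^{-Kt/5}\frac{dt}t\le\Big(\frac{90a\sigma^2}K\Big)^a.$$

The last ratio is at most $1/2$. Therefore

$$\|R_1\|^2\le C(\sigma^2/K)^2,\qquad\text{and}\qquad\|R_1\|^2\le C(\sigma^2/K)^3\ \text{ if }m\ge1.\tag{17}$$

*Step 3: large $t$.* If $Y\le m$, then some two of the $I_i$ vanish and the others sum to at most $m$. When $\phi(t)<1/2$, this gives

$$\Pr(Y\le m)\le K^2\phi(t)^2\,2^me^{-(K-2)/4}.$$

When $\phi(t)\ge1/2$, we use (16). In both cases, with $u=\psi(t)$,

$$\|Z_t-\mathbb EZ_t\|\le\|b_Y\|\le C\,3^me^{-u}e^{-K\min(u,1)/10}.$$

Integrate against $(1+H(u))\,du/u$ over $u\ge\delta$, using (9) with $n=1$ and $\delta K\ge1$. This yields

$$\|R_2\|\le C(1+\Delta)3^me^{-\delta K/10}\le C(1+\Delta)e^{-c\delta K}.\tag{18}$$

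Equations (14), (15), (17) and (18) prove (3).

*Step 4: the leading kernels.* Dominated convergence gives $\xi_t=-t(w-1)+o(|t|)$ in $L^2$. Hence $F_1(u)=u(w-1)+o(|u|)$. Apply Lemma 2(b) with $r=1$, $s=0$ and $Q(u)=u(w-1)$. Since $n\int_0^\infty e^{-nu}du=1$, we obtain $\|\gamma_1-(w-1)\|=o(1)$ uniformly in $m$.

All other terms of (14) have squared norm $O(K^{-2})$ in total. The bias is $O(1/K)$ by Proposition 1 with $s=1$. This proves (4).

Now let $M_4<\infty$ and $m\ge1$. Then $e^{-tw}=1-tw+t^2w^2/2+o(|t|^2)$ in $L^2$. Lemma 4 gives $H(u)=h_1u+O(|u|^2)$, and integration gives $\tau(u)=u+h_1u^2+O(|u|^3)$. So, for some $\chi\in L^2(P)$,

$$F_1(u)=u(w-1)+u^2\chi+o(|u|^2),\qquad F_2(u)=-u^2(w-1)^{\otimes2}+o(|u|^2).$$

We have $J[1/n]=0$ and $J[\binom n2n^{-2}]=1/2$. Lemma 2(b), with $(r,s)=(1,1)$ and $(r,s)=(2,0)$, gives

$$\|\gamma_1-(w-1)\|=o(1/K),\qquad\big\|\gamma_2+\tfrac12(w-1)^{\otimes2}\big\|=o(1).$$

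By (15), (17) and (18), the variance equals $\|\gamma_1\|^2/K+\|\gamma_2\|^2/\binom K2+O(K^{-3})$. This proves (5). □

### Variance above the threshold

*Proof.* (Of Proposition 5) Let $D=300$ and $\epsilon=1/(4DV)$. Take $w=\epsilon+I$, where $I$ is Bernoulli with mean $1/V$. Then

$$M_2=1+\frac{V-1}{(1+1/(4D))^2}\in[V/2,V].$$

Let $T_k$ be the value of JVI when exactly $k$ weights equal $1+\epsilon$. Put $r=\lfloor K/V\rfloor$ and $l=Dr\le m$, and assume $K\ge V$, so that $r\ge K/(2V)$. We will show that the difference

$$\Omega=\sum_{k=0}^r(-1)^{k+1}\binom rkT_k$$

is exponentially large.

Up to sign, $\Omega$ is the mixed difference of JVI in the first $r$ weights, with all other weights equal to $\epsilon$. Only subsamples containing these $r$ indices contribute. They form a fraction $n^{\underline r}/K^{\underline r}$ of the subsamples of size $n$, where $n^{\underline r}=n(n-1)\cdots(n-r+1)$.

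Let $y$ be a sum of $r$ independent uniform variables on $[0,1]$, independent of $\nu$. Writing the $r$-th difference of the logarithm as an average of its $r$-th derivative, and using (7), gives

$$\Omega=(r-1)!\;\mathbb E[J_\nu g_y],\qquad g_y(z)=\frac{z^{\underline r}}{K^{\underline r}\,(\epsilon z+y)^r}.\tag{19}$$

*The event $\nu\ge r$.* Put

$$f(x)=g_y(1/x)=\frac{(\epsilon+yx)^{-r}}{K^{\underline r}}\prod_{i=0}^{r-1}(1-ix).$$

The functional $J_\nu$ depends only on derivatives of order at most $m$ at $\nu$. By (8), it evaluates the Taylor polynomial of $f$ about $1/\nu$ at zero:

$$J_\nu g_y=\sum_{k=0}^m\frac{(-1/\nu)^k}{k!}f^{(k)}(1/\nu).$$

When $\nu\ge r$, each factor of $f$ is positive at $1/\nu$ and has derivatives of weakly alternating sign. Every term produced by Leibniz's rule is then nonnegative. Keeping only the term with $k=l$ in which all derivatives fall on $(\epsilon+yx)^{-r}$ gives

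$$J_\nu g_y\ge\frac{\nu^{\underline r}}{K^{\underline r}}\binom{r+l-1}l\,y^{-r}\Big(1+\frac{\epsilon\nu}y\Big)^{-r-l}\ge0.$$

By symmetry, the event $\{\nu\ge K/2,\ y\ge r/2\}$ has probability at least $1/4$. On it, $\nu^{\underline r}/K^{\underline r}\ge4^{-r}$ and $\epsilon\nu/y\le1/D$, so the last factor is at least $e^{-2r}$. Also $y\le r$ and $(r-1)!\binom{r+l-1}l\ge l^{r-1}$. The event $\nu\ge r$ therefore contributes at least $(D/(4e^2))^r/(4l)$ to (19).

*The event $\nu<r$.* This event is empty unless $m>K-r\ge K/2$. In that case its probability is at most $r^m/m!\le(2e/V)^m$. Since $\nu\ge1$, Cauchy's estimate on $|z-\nu|=\nu/2$ gives $|J_\nu g_y|\le3^m(\epsilon/2+y)^{-r}$. The density of $y$ is at most $y^{r-1}/(r-1)!$ on $[0,r]$. So the contribution to (19) is at most

$$(6e/V)^{K/2}\log(1+2r/\epsilon)=o(1)$$

in absolute value.

*Conclusion.* For large $K$ we have $\Omega\ge(D/(4e^2))^r/(8l)$. Hence some $k\le r$ satisfies

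$$|T_k-T_0|\ge\frac1{8l}\Big(\frac D{8e^2}\Big)^r.$$

The binomial probabilities are nondecreasing up to $r$, so the counts $0$ and $k$ each have probability at least $(1-1/V)^K\ge e^{-2K/V}$. The variance is thus at least $\frac12e^{-2K/V}|T_k-T_0|^2$. Since $(D/(8e^2))^2>e^3$, this exceeds $e^{K/V}$ for large $K$, uniformly in $m$. □

## Appendix C: Complexity Proof

*Proof.* (Of Proposition 6) After dividing the weights by $S$, every nonempty subset sum $a$ lies in $[e^{-W},1]$. Let $f_a(v)=\exp(-e^v)-\exp(-ae^v)$. Its integral over $\mathbb R$ is $\log a$. For real $\omega\ne0$,

$$\int_{\mathbb R}f_a(v)e^{i\omega v}dv=\Gamma(i\omega)(1-a^{-i\omega}),\qquad|\Gamma(i\omega)|^2=\frac\pi{\omega\sinh\pi\omega}.$$

By Poisson summation, the trapezoidal rule on $L^{-1}\mathbb Z$ has error at most $4\sum_{k\ge1}|\Gamma(2\pi ikL)|\le5e^{-\pi^2L}$. Since $|f_a(v)|\le\min(e^v,e^{W-v})$, restricting the grid to $[-L,W+L]$ adds at most $2.6e^{-L}$. Each logarithm is therefore approximated to within $3e^{-L}$.

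The coefficients $\pi_k$ in Algorithm 1 are the conditional probabilities of $Y=k$ in Lemma 5. By that lemma and linearity, the output equals JVI with the logarithm of each normalized subset sum replaced by its quadrature. The total error is at most

$$3e^{-L}\sum_j|\kappa_j|\le3e^{-L}(2K)^m\le\varepsilon.$$

The $\kappa_j$ and $b_k$ cost $O((m+1)^2)$ operations. There are $O(L(L+W))$ grid points. At each one, multiplying $K$ linear polynomials modulo $y^{m+1}$ costs $O(K(m+1))$ operations. □
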